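\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\sloppy

\title{The Price of Conformant Election Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the conformant model of Fitzsimmons and Hemaspaandra, manipulators may cast only votes that already occur in the election. We ask how many manipulators this restriction can make necessary. In a Borda election with $m$ candidates and $n$ voters, $n$ unrestricted manipulators can make any candidate a winner. We show that, in the worst case, the smallest successful conformant coalition outnumbers the voters by a factor of $((1+o(1))\,m^3/12)^{m/2}$. For single-peaked, for single-crossing, and for one-dimensional Euclidean elections the worst-case factor is $m^{(1+o(1))m}$. These lower bounds are unconditional, use $O(m)$ voters, and hold however ties are broken. When a tie counts as a win, the factor is at most $m-1$ for $t$-approval, $t$-veto, and first-last. In that model, first-last is the only nontrivial rule with a subexponential factor among the scoring rules whose nonzero coefficients are fixed integers that sum to zero.
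\end{abstract}

\section{Introduction}

A basic question about strategic voting is how many strategic voters it takes to change the outcome of an election. For scoring rules in the standard model of manipulation~\cite{btt,csl}, the worst case is mild. If there are $m$ candidates and $n$ voters, then $n(m-1)$ manipulators can make all candidates tie by casting the cyclic shifts of every vote. For Borda, $n$ manipulators can do so by reversing every vote.

Fitzsimmons and Hemaspaandra~\cite{fh} proposed \emph{conformant} manipulation, in which every manipulator has to repeat the vote of some nonmanipulator. Such an attack introduces no unusual votes, and it preserves restrictions such as single-peakedness. They showed that conformity can make manipulation computationally harder or easier (unless ${\rm P}={\rm NP}$). Their two general positive results on manipulation depend on the size $k$ of the coalition. One is an exhaustive search for fixed $k$~\cite[Theorem~2]{fh}. The other is a reduction to exact control by adding voters~\cite[Theorem~3]{fh}, which amounts to supplying $k$ copies of every vote. They also suggested restricted domains as a topic for further study.

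This raises a question that is particular to the conformant model. Suppose that some conformant coalition can make a candidate win. Must there be one of moderate size? We call the worst-case ratio between the size of the smallest successful coalition and the number of voters the \emph{price of conformity}. For Borda this price turns out to be superexponential, even when all voters and candidates lie on a line. We prove the following results, which are summarized in Table~\ref{tbl}.

\begin{itemize}
\item For Borda, the price of conformity is $((1+o(1))\,m^3/12)^{m/2}$ (Theorems~\ref{thm:upper} and~\ref{thm:borda}).

\item For Borda on single-peaked, on single-crossing, and on one-dimensional Euclidean elections, the price is $m^{(1+o(1))m}$ (Theorems~\ref{thm:upper} and~\ref{thm:line}). Both results for Borda also hold when the candidate has to be the unique winner.

\item When a tie counts as a win, the price is at most $m-1$ for $t$-approval, $t$-veto, and first-last (Theorem~\ref{thm:cheap}). It is $2^{\Theta(m)}$ for every scoring rule whose nonzero coefficients are three or more fixed integers that sum to zero (Theorem~\ref{thm:zero}).
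\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
 & Standard & Conformant\\ \hline
$t$-approval, $t$-veto, first-last & $\le m-1$ & $\le m-1$\\[2pt]
Zero-sum rules of Theorem~\ref{thm:zero} & $\le m-1$ & $2^{\Theta(m)}$\\[2pt]
Borda on the three restricted domains & $\le 1$ & $m^{(1+o(1))m}$\\[2pt]
Borda & $\le 1$ & $((1+o(1))\,m^3/12)^{m/2}$
\end{tabular}
\caption{The worst-case number of manipulators per voter needed to make a candidate a winner, over the elections in which some number suffices.}
\label{tbl}
\end{table}

\section{Related Models}

Coalition sizes have been studied for random elections. Xia~\cite{xia} showed that, for a fixed number of candidates and a broad class of rules and vote operations, the number of operations needed is with high probability $0$, $\Theta(\sqrt n)$, $\Theta(n)$, or infinite. We study the worst-case dependence on the number of candidates. Closer in spirit is the work of Berker et al.~\cite{berker}, who ask how many copies of her own truthful vote a voter needs to match the effect of a lie. For Borda their answer is linear in $m$. In our setting the coalition may mix all existing votes, and the difficulty is that the proportions may have to be extremely precise. We are not aware of earlier bounds on the price of conformity.

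The closest mathematical work is on ill-conditioned matrices. H{\aa}stad~\cite{hastad} showed that threshold gates with $d$ inputs can need weights of size $d^{(1/2-o(1))d}$. Alon and Vu~\cite{av} showed that the largest possible entry of the inverse of a $d\times d$ zero-one matrix is $d^{(1/2+o(1))d}$. Our upper bounds use the usual argument for such problems, namely Cramer's rule and Hadamard's inequality. Their lower bounds do not carry over directly. Each of our columns has to be a permutation of the scoring vector, and to obtain the constant $1/12$ we can spend only $o(m/\log m)$ candidates on padding.

Our proof of Theorem~\ref{thm:borda} uses several known devices. These are anticommuting signed permutation matrices (as in orthogonal designs and in Huang~\cite{huang}), a subspace bound in the style of Odlyzko~\cite{odlyzko}, the idea of repairing a lattice only at the primes that divide a determinant (see Nguyen and Wood~\cite{nw}), and the splitting of large coefficients into bits with carries (see, e.g., Knop et al.~\cite{kpw}).

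\section{Preliminaries}

An election $(C,V)$ has a set $C$ of $m\ge3$ candidates and a collection $V$ of $n\ge1$ votes, each a linear order of $C$. We write $\|x\|$ for the Euclidean length of a vector $x$ and $\one$ for the all-ones vector.

\subsection{Scoring Rules and Domains}

Under a nonincreasing integer vector $\langle\alpha_1,\dots,\alpha_m\rangle$, a vote gives $\alpha_i$ points to the candidate in position $i$, and all candidates with the largest total are winners. Borda uses $\langle m-1,\dots,1,0\rangle$ and first-last uses $\langle1,0,\dots,0,-1\rangle$. The rule $t$-approval gives one point to each of the first $t$ positions, and $t$-veto gives one point to all but the last $t$.

An election is \emph{single-peaked} if the candidates can be ordered so that, along this order, the Borda points of every vote first rise and then fall (either part may be empty). It is \emph{single-crossing} if the votes can be ordered so that each pair of candidates changes its relative order at most once. It is \emph{one-dimensional Euclidean} if voters and candidates can be placed on the real line so that each voter ranks the candidates by increasing distance. The last property implies the other two.

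\subsection{Manipulative Actions}

The following problem is from~\cite{fh}.

\begin{description}
\item[Name:] Conformant Manipulation
\item[Given:] An election $(C,V)$, $k$ manipulators, and a candidate $p\in C$.
\item[Question:] Can each manipulator be assigned a vote that occurs in $V$ so that $p$ is a winner once these $k$ votes are added?
\end{description}

Let $\kappa(C,V,p)$ be the least $k$ for which the answer is yes. The \emph{price of conformity} for $m$ candidates is the supremum of $\kappa(C,V,p)/n$ over all $(C,V,p)$ with $m$ candidates for which such a $k$ exists. The price on a restricted domain and the price in the unique-winner model are defined in the same way.

The \emph{lead} $g_v(c)$ of a candidate $c\ne p$ in a vote $v$ is the number of points that $v$ gives to $c$ minus the number it gives to $p$. The \emph{lead matrix} $G$ has one column $g_v$ for each distinct vote in $V$. If vote $v$ is cast $x_v$ times, then $p$ is a winner exactly when $Gx\le0$.

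If $Gx<0$ for some rational $x\ge0$, then conformant manipulators can make $p$ the unique winner by casting a large multiple of $x$. By Ville's theorem of the alternative, such an $x$ exists if and only if no nonzero $y\ge0$ has $y\cdot g_v\ge0$ for all $v\in V$.

\section{Upper Bounds}

The size of a smallest coalition is controlled by the minors of the lead matrix.

\begin{lemma}\label{lem:minor}
Let $\Delta\ge1$ bound the absolute values of all minors of $G$. If some conformant coalition makes $p$ a winner, then one of size at most $nm\Delta$ does. For Borda, the same holds for making $p$ the unique winner, with the bound $nm^3\Delta$.
\end{lemma}

\begin{proof}
The pointed cone $\{x\ge0: Gx\le0\}$ contains a vector that is positive in every coordinate. So for each vote $v$ it has an extreme ray with $x_v>0$. If this ray has $r+1$ nonzero coordinates, then on these coordinates it is determined by $r\le m-1$ independent rows of $G$. By Cramer's rule it contains a nonzero integer vector whose entries sum to at most $m\Delta$. Adding one such vector for each of the $n$ voters gives a collection of at most $nm\Delta$ votes that contains $V$ and in which $p$ wins.

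For the second statement, take a vertex $x$ of $\{x\ge0:Gx\le-\one\}$. Its nonzero coordinates solve $Bx=-\one$ for a nonsingular submatrix $B$ of $G$. So $|\det B|\,x$ describes at most $m^2\Delta$ votes in which every total lead is at most $-1$. The total leads from $V$ are less than $nm$, and so $nm$ copies of these votes suffice.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\bar\alpha$ be the mean of a scoring vector $\alpha$, and let $\sigma=\max(1,\|\alpha-\bar\alpha\one\|)$. The price of conformity is at most $m^{3/2}\sigma^{m-1}$. For Borda it is at most $4(m^3/12)^{m/2}$ in general, and at most $m^3(2m)^m$ on single-peaked and on single-crossing elections.
\end{theorem}

\begin{proof}
An $r\times r$ submatrix of $G$ has the form $PX$, where the rows of $P$ are differences $e_c-e_p$ of unit vectors and the columns $X_j$ of $X$ are permutations of $\alpha-\bar\alpha\one$. Since $\det(PP^T)=r+1\le m$, the Cauchy--Binet formula and Hadamard's inequality give
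\begin{equation}\label{eq:had}
|\det(PX)|\le\sqrt m\,\prod_j\|X_j\|.
\end{equation}
So Lemma~\ref{lem:minor} applies with $\Delta=\sqrt m\,\sigma^{m-1}$. For Borda we have $\sigma^2=(m^3-m)/12$, which gives the second bound.

Suppose that the election is single-peaked. List $p$ and the $r$ candidates of the submatrix in the order of the axis. Unimodular row operations turn the leads into the differences between consecutive candidates on this list. In each column the absolute values of these differences sum to less than $2m$. So we can take $\Delta=(2m)^m$.

Suppose that the election is single-crossing. Put the columns of $X$ in the single-crossing order, and replace each column after the first by its difference from its predecessor. This does not change $|\det(PX)|$. Each pair of candidates changes order at most once, so the lengths of the $r-1$ differences sum to at most $m^2$. Their product is at most $m^m$, because $(m^2/x)^x$ is increasing for $0<x\le m$. The first column has length at most $m^{3/2}$, so by~\eqref{eq:had} we can take $\Delta=m^{m+2}$.
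\end{proof}

\section{Borda Elections}

We now show that the general bound for Borda is tight, including the constant $1/12$.

\begin{theorem}\label{thm:borda}
For every $\varepsilon\in(0,1)$ and all sufficiently large $m$, there is a Borda election with $m$ candidates and at most $5m$ voters in which some conformant coalition makes $p$ the unique winner, but no conformant coalition of size less than $((1-\varepsilon)\,m^3/12)^{m/2}$ makes $p$ a winner.
\end{theorem}

The proof has three steps. We first find rankings that span a very large volume and yet generate the whole integer lattice of score differences. From these we obtain a system of inequalities that has only very large solutions. We then express this system as an election.

Let $q$ be a large even number, let $Z=\lceil q^{3/4}\rceil$, and let
\[
S=\{\pm(Z+1),\dots,\pm(Z+q/2)\}.
\]
An \emph{arrangement} is a vector in $\Z^q$ that lists the elements of $S$ in some order. The negative of an arrangement is an arrangement, and all arrangements lie in the lattice $\Lambda=\{x\in\Z^q:x\cdot\one=0\}$. The first step is proved in the appendix.

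\begin{lemma}\label{lem:arr}
Fix an integer $a\ge1$. Let $q=2^aH$, where $H$ is a sufficiently large order of a Hadamard matrix, and let $\tau=((1-4^{-a})q^3/12)^{1/2}$. There are arrangements $\pi_1,\dots,\pi_N$, with $q\le N\le q+O(q^{2/3})$, that generate $\Lambda$ and of which $q-1$ span a parallelepiped of volume at least $\tau^{q-2^a}/2$.
\end{lemma}

The second step turns a large volume into a very small distance.

\begin{lemma}\label{lem:basis}
Let $M$ be a $d\times N$ integer matrix with $d<N$, rows $b_1,\dots,b_d$, and entries of absolute value at most $q$. Suppose that its columns generate $\Z^d$ and that some $d\times d$ minor has absolute value at least $D\ge1$. Then there are $b_{d+1},\dots,b_N\in\Z^N$, of length at most $N^2q$, such that
\[
b_N=b^*+\sum_{i<N}\eta_ib_i,
\]
where $|\eta_i|\le1/2$, the vector $b^*$ is orthogonal to $b_1,\dots,b_{N-1}$, and $0<\|b^*\|\le1/D$.
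\end{lemma}

\begin{proof}
The matrix $M$ has an integer right inverse, so its rows generate all integer vectors in their span. We extend them to a basis of $\Z^N$, one vector at a time, keeping this property. Let $\delta_i$ be the distance of $b_i$ from the span of its predecessors. Then $\delta_1\cdots\delta_d=\det(MM^T)^{1/2}\ge D$.

For $d<i<N$, project $\Z^N$ onto the orthogonal complement of $b_1,\dots,b_{i-1}$. The image $\Gamma$ is a lattice of rank at least two that is generated by vectors of length at most one. Take two independent vectors of this kind, and intersect $\Gamma$ with their plane. A lattice of rank two has a basis that attains its successive minima, so the intersection has a basis $\gamma_1,\gamma_2$ of vectors of length at most one. Every vector $\gamma_2+j\gamma_1$ with $j\in\Z$ is primitive in $\Gamma$, and one of them has length in $[1,2]$. Let $b_i$ be an integer vector that projects to it. Then $1\le\delta_i\le2$.

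By subtracting integer multiples of $b_{i-1},\dots,b_1$ in turn, we make the coefficients of $b_i$ on the earlier Gram--Schmidt vectors at most $1/2$ in absolute value. Those vectors have length at most $q\sqrt N$, and so $\|b_i\|\le Nq$.

Finally, complete the basis with a vector $b_N$, and subtract integer multiples of the other vectors so that all $|\eta_i|\le1/2$. Since $\delta_1\cdots\delta_N=1$, we have $\|b^*\|=\delta_N\le1/D$. It follows that $\|b_N\|\le N^2q$.
\end{proof}

For the third step, consider a system in the variables $\xi=(\xi_1,\dots,\xi_N)$ and $w$ of the form
\begin{equation}\label{eq:sys}
\sum_{j=1}^N\xi_j\pi_j\le w\one,\qquad f(\xi,w)\le0\quad(f\in\mathcal F).
\end{equation}
Here the $\pi_j$ are arrangements, and $\mathcal F$ is a nonempty set of integer linear forms whose coefficients have absolute value less than $2^{L+1}$. Let $h=(L+1)|\mathcal F|$.

\begin{lemma}\label{lem:real}
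Suppose that $7h+4\le Z$, that \eqref{eq:sys} has a rational solution with $w>0$ in which all inequalities are strict, and that every solution with $w\ge1$ has $\|\xi\|\ge D$. Then there is a Borda election with at most $q+4Z+1$ candidates and at most $4(N+h)$ voters in which conformant manipulators can make $p$ the unique winner, but $p$ is not a winner after any conformant manipulation that results in fewer than $D$ votes in total.
\end{lemma}

\begin{proof}
We first make the coefficients small. Write each $f\in\mathcal F$ as $\sum_{l=0}^L2^lf_l$, where $f_l$ has coefficients in $\{-1,0,1\}$. Introduce carry variables $u_1,\dots,u_L$ for this $f$, set $u_0=u_{L+1}=0$, and replace $f$ by the forms
\[
f_l+2u_{l+1}-u_l\qquad(0\le l\le L).
\]
Their sum with weights $2^l$ is $f$. So if they are all nonpositive, then so is $f$. Conversely, if $f<0$, then choosing $u_L,\dots,u_1$ in turn makes all of them equal to $f/(2^{L+1}-1)<0$. Call the resulting forms $\phi_1,\dots,\phi_h$.

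In the space of all variables, the \emph{generators} are the points $\pm e_{\xi_j}$, the point $e_{\xi_1}+e_w$, and the points $e_{\xi_1}\pm e_u$ for the carry variables $u$. There are at most $2(N+h)$ of them. Every integer point with $w\ge0$ is a sum of generators. At a generator, $\sum_j\xi_j\pi_j$ is an arrangement, $w\in\{0,1\}$, and every $|\phi_i|\le3$.

The candidates are $p$, $q$ main candidates, candidates $z_i$ and $z_i'$ for $1\le i\le h$, and two sets $B_{1}$ and $B_{-1}$ of $2Z-2h$ dummies each. For each generator and each $s\in\{1,-1\}$ we have one voter, whose vote is given by the following leads.
\begin{itemize}
\item The main candidates have the leads $\sum_j\xi_j\pi_j-w\one$.
\item Candidate $z_i$ has lead $\phi_i+7is$, and $z_i'$ has lead $\phi_i-7is$.
\item The dummies in $B_s$ have the unused nonzero leads in $[-Z-w,Z-w]$.
\item The dummies in $B_{-s}$ are ranked last.
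\end{itemize}
The leads in the second item are distinct and nonzero, and they lie in $[-Z,Z-1]$. So this defines a linear order.

Taken together, the two votes of a generator give the main candidates the leads $2(\sum_j\xi_j\pi_j-w\one)$, give $z_i$ and $z_i'$ the lead $2\phi_i$, and give every dummy a negative lead. Scale the strict solution, with its carries, to an integer point, and write this point as a sum of generators. Casting both votes for every summand makes all total leads negative. So $p$ can be made the unique winner.

Now suppose that $p$ is a winner after a conformant manipulation, and add up the generators of all votes cast. The total leads of $z_i$ and $z_i'$ sum to $2\phi_i$, so every $\phi_i\le0$ at the resulting point. Together with the leads of the main candidates, this shows that the point satisfies~\eqref{eq:sys}. The original voters ensure that $w\ge1$, and so $\|\xi\|\ge D$. Each vote contributes a unit vector to $\xi$, and so there are at least $D$ votes.
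\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:borda}]
Fix $a$ with $4^{-a}<\varepsilon$. A Hadamard matrix of order $\ell+1$ exists for every prime $\ell\equiv3\pmod4$~\cite{paley}. By the prime number theorem for arithmetic progressions with its classical error term~\cite{davenport}, the interval $[x-x/\log^2x,\,x]$ contains such a prime for all large $x$. So we can choose $q=2^aH$ as in Lemma~\ref{lem:arr} with
\[
q+4Z+1\le m\quad\text{and}\quad q=m-O(m/\log^2m).
\]

Take the arrangements from Lemma~\ref{lem:arr}, and let $d=q-1$. Deleting the last coordinate maps $\Lambda$ bijectively onto $\Z^d$ and divides $d$-dimensional volumes by $\sqrt q$. So the shortened arrangements are the columns of a matrix $M$ to which Lemma~\ref{lem:basis} applies with $D=\tau^{q-2^a}/(2\sqrt q)$. We use the system
\[
\sum_j\xi_j\pi_j\le w\one,\qquad
\pm b_i\cdot\xi\le w\quad(d<i<N),\qquad
Nq\,w\le b_N\cdot\xi.
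\]
Taking $w=1$ and letting $\xi$ be a large multiple of the rational vector $b^*$ satisfies all of these inequalities strictly.

Consider any solution with $w\ge1$. The entries of $\sum_j\xi_j\pi_j$ are at most $w$ and sum to zero, so they have absolute value at most $qw$. Thus $|b_i\cdot\xi|\le qw$ for all $i<N$, and
\[
Nq\,w\le b_N\cdot\xi\le\|\xi\|/D+Nq\,w/2.
\]
It follows that $\|\xi\|\ge D$.

We have $|\mathcal F|=O(q^{2/3})$ and $L=O(\log q)$, so $7h+4\le Z$ for large $m$. Lemma~\ref{lem:real} gives an election with at most $5m$ voters, which we pad to $m$ candidates with candidates that all voters rank last. Since $(m-q)\log m=o(m)$, the number of manipulators needed is at least
\[
D-5m=\bigl((1-4^{-a}-o(1))\,m^3/12\bigr)^{m/2}.\qedhere
\]
\end{proof}

Polynomial factors are absorbed by the $o(1)$ term, so together with Lemma~\ref{lem:minor} and the bounds on $\Delta$ above we obtain the following.

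\begin{corollary}
The price of conformity for Borda is $((1+o(1))\,m^3/12)^{m/2}$. The same holds in the unique-winner model.
\end{corollary}

\section{Restricted Domains}

Theorem~\ref{thm:upper} shows that single-peaked and single-crossing preferences lower the exponent from $3m/2$ to at most $m$, up to lower-order terms. It falls no further, even for elections on a line.

\begin{theorem}\label{thm:line}
For all sufficiently large $m$, there is a one-dimensional Euclidean Borda election with $m$ candidates and at most $m$ voters in which some conformant coalition makes $p$ the unique winner, but every conformant coalition that makes $p$ a winner has size at least $m^{(1-o(1))m}$.
\end{theorem}

The idea is to let a single block of $r$ dummies move through a long row of candidates as the voter moves along the line. Each candidate in the row then contributes a factor of $r$, although the block is paid for only once.

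\begin{proof}
\emph{The numbers.} Let $t$ be large and even. Choose an integer $s$ such that
\[
r=(6s+1)(6s+2)(6s+3)(6s+5)-1
\]
is $\Theta(t/\log t)$, and let $\theta=-1/r$. Define $Y^*_{t+1}=0$ and
\[
Y^*_j=\frac{t-j}{r+1}+\frac{1-\theta^{t-j}}{(r+1)^2}\qquad(1\le j\le t).
\]
Then $rY^*_j+Y^*_{j+1}=t-j$ for $1\le j\le t$. Also $Y^*_t=0$, and $Y^*_j-Y^*_{j+1}=(1-\theta^{t-j})/(r+1)>0$ for $j<t$. Summing gives $\sum_jY^*_j=\Phi+\delta$, where
\[
\Phi=\frac{t(t-1)}{2(r+1)}+\frac{t}{(r+1)^2}-\frac{r}{(r+1)^3}
\quad\text{and}\quad
\delta=\frac{r^{1-t}}{(r+1)^3}.
\]

The denominator of $\Phi$ divides $(r+1)^3$, and the four factors of $r+1$ above are pairwise coprime. By partial fractions, $\Phi+t+r+1$ is the sum of a positive integer $I=O(t^2/r)$ and four fractions in $[0,1)$ with denominators $O(r^{3/4})$. Let $Q=\lceil\sqrt I\,\rceil$, and write $I$ as a sum of at most $Q$ copies of $Q$ and a remainder less than $Q$. Sorting the nonzero terms gives rationals $\lambda_1\ge\dots\ge\lambda_K>0$ with
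\[
\sum_i\lambda_i=\Phi+t+r+1.
\]
They take at most six distinct values. Their number $K$, their numerators, and their denominators are all $O(r)$.

\medskip\noindent
\emph{The election.} The main candidates are $p$ at position $0$, $c_i$ at $i$ for $1\le i\le t$, $a_i$ at $-i$ for $1\le i\le K$, and $z$ at $3t$. All other candidates are dummies. A block $B$ of $r$ dummies lies in $(3t+\frac12,3t+\frac32)$.

A voter at $x$ ranks a dummy at $2x-x'$ as if it were at $x'$. We use this to give some voters \emph{private} dummies between chosen main candidates. We have the following voters.
\begin{itemize}
\item Voter $v_+$ is at $3t$ and votes
\[
z>B>c_t>\dots>c_1>p>a_1>\dots>a_K>\cdots.
\]
\item Voter $v_-$ is at $-K$ and has $r$ private dummies between $c_t$ and $z$.
\item For $1\le j\le t$, voter $v_j$ is at $(3t+j+\frac12)/2$ and votes
\[
c_t>\dots>c_{j+1}>z>c_j>B>c_{j-1}>\dots>c_1>p>a_1>\dots>a_K>\cdots.
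\]
\item For each distinct value $\nu/\mu$ among the $\lambda_i$, in lowest terms, let $i$ be the first index with this value. Voter $w_i$ has $r+\nu$ private dummies between $c_t$ and $z$, and $\mu$ private dummies between $a_i$ and $a_{i-1}$, where $a_0=p$.
\item Voter $w_0$ has $r+1$ private dummies between $c_t$ and $z$.
\end{itemize}
The at most seven voters in the last two items are placed at distinct positive multiples of $100(t+K)$. Such a voter, at position $x$, ranks a dummy between two main candidates only if the dummy lies in $(-K,3t)$ or in $(2x-3t,2x+K)$. So it does this only for its own private dummies. The voters $v_+$, $v_-$, and $v_j$ rank all private dummies of other voters below all main candidates. We place the dummies generically, so that there are no ties in distance.

There are $t+O(r)$ candidates and at most $t+9$ voters. Given $m$, we take $t=m-O(m/\log m)$ and pad with distant dummies that all voters rank last.

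The vector $g_{v_+}+g_{v_-}$ is zero on the main candidates. It is negative on every dummy, since both votes rank $B$ below $z$ and all other dummies below $p$.

Let $y\ge0$ be a vector that is zero on the dummies. Put $Y_j=\sum_{i\ge j}y(c_i)$ and $A_j=\sum_{i\ge j}y(a_i)$, and let
\[
T=y\cdot g_{v_+}=\sum_jY_j+(t+r+1)\,y(z)-\sum_iA_i.
\]
Comparing each vote with $v_+$ gives
\begin{equation}\label{eq:line}
\begin{aligned}
y\cdot g_{v_-}&=-T, &\qquad y\cdot g_{v_j}&=T+rY_j+Y_{j+1}-(t-j)\,y(z),\\
y\cdot g_{w_0}&=T+y(z), & y\cdot g_{w_i}&=T+\nu\,y(z)-\mu A_i.
\end{aligned}
\end{equation}

\medskip\noindent
\emph{Some coalition succeeds.} Suppose that $y\ge0$ has $y\cdot g_v\ge0$ for every vote $v$. We show that $y=0$. The votes $v_+$ and $v_-$ force $y$ to be zero on the dummies, and they force $T=0$. By~\eqref{eq:line}, and since the $A_i$ are nonincreasing, we have $A_i\le\lambda_i\,y(z)$ for all $i$.

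The nonnegative numbers $x_j=(1-\theta^j)/(r+1)$ satisfy $x_0=0$ and $rx_j+x_{j-1}=1$. So
\[
\sum_{j=1}^tY_j=\sum_{j=1}^tx_j(rY_j+Y_{j+1})\ge y(z)\sum_{j=1}^tx_j(t-j)=(\Phi+\delta)\,y(z),
\]
where the last equality is the first one applied to $Y^*$. It follows that $0=T\ge\delta\,y(z)$. Hence $y(z)=0$, then all $A_i=0$, and then $T=0$ gives $y=0$. By Ville's theorem, $p$ can be made the unique winner.

\medskip\noindent
\emph{No small coalition succeeds.} Let $y$ be zero on the dummies, with $y(z)=1$, $Y_j=Y^*_j$, and $A_i=\lambda_i$. Both sequences are nonnegative and nonincreasing, so $y\ge0$. Now $T=\delta$. By~\eqref{eq:line}, the product $y\cdot g_v$ is $-\delta$ for $v_-$, is $1+\delta$ for $w_0$, and is $\delta$ for every other vote.

If $p$ is a winner, then the sum of these products over all votes cast is nonpositive. The vote of $w_0$ is among them, so the vote of $v_-$ is cast more than $1/\delta$ times. This takes at least $r^t=m^{(1-o(1))m}$ manipulators.
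\end{proof}

\begin{corollary}
On single-peaked, on single-crossing, and on one-dimensional Euclidean elections, the price of conformity for Borda is $m^{(1+o(1))m}$. The same holds in the unique-winner model.
\end{corollary}

\section{Other Scoring Rules}

Throughout this section a tie counts as a win. For the other rules for which conformant actions are studied in~\cite{fh}, the bound from the standard model survives. This includes 4-approval, for which Conformant Manipulation is NP-complete~\cite[Theorem~1]{fh}. So computational hardness does not imply a high price.

\begin{theorem}\label{thm:cheap}
For $t$-approval, $t$-veto, and first-last, the price of conformity is at most $m-1$.
\end{theorem}

\begin{proof}
Assume that some conformant coalition succeeds. For approval and veto rules, a vote that gives $p$ a point has no positive lead. If $c$ has lead $1$ in some vote, then $V$ must also contain a vote in which $c$ has lead $-1$, and this vote gives $p$ a point. Adding one such vote for every positive lead of every voter makes $p$ a winner.

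For first-last, if some vote ranks $p$ first, then $2n$ copies of it suffice. Otherwise $p$ never has a positive score. The scores sum to zero, so $p$ wins exactly when all scores are zero. View each vote as an arc from its first to its last candidate. A winning collection is then a union of directed cycles, so every vote in $V$ lies on a simple cycle of votes from $V$. We complete one such cycle for each voter.
\end{proof}

Fitzsimmons and Hemaspaandra single out first-last for its unusual complexity. It is exceptional here too. Up to scaling, it is the only rule that has exactly two nonzero coefficients and whose coefficients sum to zero, and any longer fixed list with sum zero has an exponential price.

\begin{theorem}\label{thm:zero}
Fix nonzero integers $\gamma_1,\dots,\gamma_s$ with $s\ge3$ and sum zero. For the scoring rule whose coefficients are these numbers and $m-s$ zeros, the price of conformity is $2^{\Theta(m)}$.
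\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}, since $\sigma$ is constant.

Two of the numbers have the same sign, so we can assume that $\gamma_2/\gamma_1\ge1$. Let $L=\lfloor(m-1)/s\rfloor-1$, and form disjoint groups $C_0,\dots,C_L$ of $s$ candidates each. All other candidates, including $p$, get zero points from every vote. We use the following patterns, where $C_{L+1}=C_0$.
\begin{itemize}
\item Pattern $0$ assigns $\gamma_1$ to $C_1$ and the other numbers to $C_0$.
\item For $1\le j\le L$, pattern $j$ assigns $\gamma_1$ to $C_{j+1}$, $\gamma_2$ to $C_0$, and the other numbers to $C_j$.
\end{itemize}
Each pattern has $s$ voters. The $e$th of them gives $\gamma_i$ points to member $(i+e)\bmod s$ of the group to which $\gamma_i$ is assigned. There are fewer than $m$ voters.

Candidate $p$ wins exactly when all scores are zero. If $x_j$ votes of pattern $j$ are cast, then the total score of $C_j$ is $\gamma_1x_{j-1}-(\gamma_1+\gamma_2)x_j$ for $1\le j\le L$. These totals vanish only if $x_0\ge2^Lx_L\ge2^L$.

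Conversely, they vanish for suitable positive multiples $x_j$ of $s$, and then the total of $C_0$ vanishes as well. Using the $s$ votes of each pattern equally often makes every score zero.
\end{proof}

\section{Conclusion}

Requiring manipulators to conform can raise the size of a successful Borda coalition from linear to superexponential. We determined this growth up to a factor of $2^{o(m)}$ in general, and up to a factor of $m^{o(m)}$ on three standard domains. In particular, when Borda manipulation is treated as control by adding copies of the existing votes, even exponentially many copies do not reach every attainable winner.

Several questions remain. On the restricted domains our bounds on the $m$th root of the price are $\Omega(m/\log m)$ and $O(m)$, and the three domains may differ at this finer scale. We also do not have a classification of all pure scoring rules by their price, since Theorem~\ref{thm:zero} relies on the coefficients summing to zero.

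\begin{thebibliography}{99}

\bibitem{av} N.~Alon and V.~Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{Journal of Combinatorial Theory, Series A}, 79(1):133--160, 1997.

\bibitem{btt} J.~Bartholdi, III, C.~Tovey, and M.~Trick. The computational difficulty of manipulating an election. \emph{Social Choice and Welfare}, 6(3):227--241, 1989.

\bibitem{berker} R.~Berker, V.~Conitzer, E.~Hartman, J.~Liu, and C.~Oesterheld. How many votes is a lie worth? Measuring strategyproofness through resource augmentation. arXiv:2602.22838, 2026.

\bibitem{csl} V.~Conitzer, T.~Sandholm, and J.~Lang. When are elections with few candidates hard to manipulate? \emph{Journal of the ACM}, 54(3), 2007.

\bibitem{davenport} H.~Davenport. \emph{Multiplicative Number Theory}. Springer, third edition, 2000.

\bibitem{fh} Z.~Fitzsimmons and E.~Hemaspaandra. Complexity of conformant election manipulation. arXiv:2307.11689, 2023.

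\bibitem{hastad} J.~H{\aa}stad. On the size of weights for threshold gates. \emph{SIAM Journal on Discrete Mathematics}, 7(3):484--492, 1994.

\bibitem{huang} H.~Huang. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. \emph{Annals of Mathematics}, 190(3):949--955, 2019.

\bibitem{kpw} D.~Knop, M.~Pilipczuk, and M.~Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. \emph{ACM Transactions on Computation Theory}, 12(3), 2020.

\bibitem{nw} H.~Nguyen and M.~Wood. Random integral matrices: Universality of surjectivity and the cokernel. \emph{Inventiones Mathematicae}, 228:1--76, 2022.

\bibitem{odlyzko} A.~Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{Journal of Combinatorial Theory, Series A}, 47(1):124--133, 1988.

\bibitem{paley} R.~Paley. On orthogonal matrices. \emph{Journal of Mathematics and Physics}, 12:311--320, 1933.

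\bibitem{xia} L.~Xia. How many vote operations are needed to manipulate a voting system? arXiv:1204.1231, 2012.

\end{thebibliography}

\appendix
\section{Appendix}

\noindent{\bf Lemma~\ref{lem:arr}.}\ \emph{Fix an integer $a\ge1$. Let $q=2^aH$, where $H$ is a sufficiently large order of a Hadamard matrix, and let $\tau=((1-4^{-a})q^3/12)^{1/2}$. There are arrangements $\pi_1,\dots,\pi_N$, with $q\le N\le q+O(q^{2/3})$, that generate $\Lambda$ and of which $q-1$ span a parallelepiped of volume at least $\tau^{q-2^a}/2$.}

\begin{proof}
We choose random arrangements whose expectations are orthogonal, and then add a few more to generate $\Lambda$.

\medskip\noindent
\emph{Orthogonal expectations.} Split $S$ into $2^a$ intervals of $H$ consecutive integers. Their midpoints are the $2^a$ sums $\pm\omega_1\pm\dots\pm\omega_a$, where
\[
\omega_i=2^{i-2}H\quad(i<a),\qquad \omega_a=2^{a-2}H+Z+\tfrac12.
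\]
For $x\in\F_2^a$, let $s_i(x)=(-1)^{x_1+\dots+x_{i-1}}$, and define
\[
F_x(y)=\sum_{i=1}^a\omega_i\,s_i(x)\,(-1)^{(x+e_i)\cdot y}\qquad(y\in\F_2^a).
\]
For $x\ne x'$, the functions $F_x$ and $F_{x'}$ share a character only if $x'=x+e_i+e_j$ for some $i<j$. In that case their inner product is
\[
2^a\omega_i\omega_j\bigl(s_i(x)s_j(x')+s_j(x)s_i(x')\bigr)=0,
\]
because $s_i(x')=s_i(x)$ and $s_j(x')=-s_j(x)$. So the $F_x$ are pairwise orthogonal.

Take a Hadamard matrix of order $H$ whose first row is $\one$. The tensor products of the $F_x$ with its other rows are $d=q-2^a$ pairwise orthogonal vectors $f_1,\dots,f_d\in\mathbb R^q$, and
\[
\|f_j\|^2=q\sum_i\omega_i^2\ge qH^2(4^a-1)/12=\tau^2.
\]
As $y$ varies, $(-1)^{x\cdot y}F_x(y)$ runs through all the midpoints. The set of midpoints is symmetric about zero, and each row that we used has $H/2$ entries of each sign. So every midpoint occurs exactly $H$ times in each $f_j$.

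Choose $\pi_1,\dots,\pi_d$ independently as follows. For each interval, $\pi_j$ assigns the elements of the interval, uniformly at random, to the coordinates at which $f_j$ equals its midpoint. We call these $2^a$ sets of coordinates the \emph{classes} of $\pi_j$. The expectation of $\pi_j$ is $f_j$.

Let $X$ be the determinant of the $d\times d$ matrix with entries $\pi_i\cdot f_j/\|f_j\|$. Its rows are independent random vectors, so by multilinearity $\mathbb E X=\prod_j\|f_j\|\ge\tau^d$. The volume spanned by $\pi_1,\dots,\pi_d$ is at least $|X|$ and at most $q^{3q/2}$. So this volume is at least $\tau^d/2$ with probability at least $q^{-2q}$.

\medskip\noindent
\emph{A bound for subspaces.} Let $\pi$ be one of the random arrangements above, or a uniformly random arrangement, which we regard as having a single class. Let $\ell$ be a prime and let $U\subseteq\F_\ell^q$ be a subspace. There is a set $J$ of coordinates, of size equal to the codimension of $U$, whose values on $U$ are determined by the other coordinates. Suppose that $J$ contains $u\le q^{2/3}$ disjoint pairs, each inside a class. We claim that
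\begin{equation}\label{eq:sub}
\Pr[\pi\bmod\ell\in U]\le(5/6)^u.
\end{equation}

Reveal the values on the pairs, one pair at a time. If a class has $c\ge H$ coordinates, then at most $c/2+1$ of its values have any one residue modulo $\ell$. Since $u=o(H)$, each pair receives incongruent values with conditional probability at least $1/3$. So if $W$ is the number of pairs with incongruent values, then $\mathbb E\,2^{-W}\le(5/6)^u$.

Now condition on the unordered set of values on each pair and on all other values. The orders within the pairs are independent and uniform, and membership in $U$ allows at most one order for each of the $W$ incongruent pairs. This proves~\eqref{eq:sub}.

\medskip\noindent
\emph{Nearly full rank modulo primes.} Let $R=\lceil q^{2/3}\rceil$. Suppose that $\pi_1,\dots,\pi_d$ have rank at most $d-R$ modulo $\ell$. Then at least $R$ of them lie in the span of their predecessors, and each of these spans has codimension at least $R$. Any $R$ coordinates contain $u=\lfloor(R-2^a)/2\rfloor$ disjoint pairs inside classes. By~\eqref{eq:sub} and a union bound over the sets of $R$ indices, this event has probability at most
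\[
2^q(5/6)^{uR}=2^{-\Omega(q^{4/3})}.
\]
Summed over all primes $\ell\le q^{2q}$, this is still less than $q^{-2q}$. So we can fix $\pi_1,\dots,\pi_d$ that span a volume of at least $\tau^d/2$ and have rank greater than $d-R$ modulo every prime $\ell\le q^{2q}$.

\medskip\noindent
\emph{Generating the lattice.} For a unit vector $e$ orthogonal to $\one$, a uniformly random arrangement has $\mathbb E(\pi\cdot e)^2=\|\pi\|^2/(q-1)\ge1$. So we can add $2^a-1$ arrangements, each at distance at least one from the span of its predecessors. We now have $q-1$ arrangements that span the required volume. The lattice they generate has index at most $q^{2q}$ in $\Lambda$. This index has $O(q\log q)$ prime divisors, all at most $q^{2q}$.

For each of these primes $\ell$, let $d_\ell$ be $q-1$ minus the rank modulo $\ell$ of the arrangements chosen so far. Then $d_\ell\le R+2^a$. If $d_\ell>0$, their span has codimension at least two in $\F_\ell^q$. By~\eqref{eq:sub} with $u=1$, adding a uniformly random arrangement then lowers $d_\ell$ with probability at least $1/6$. So some arrangement multiplies the sum
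\[
\sum_{\ell:\,d_\ell>0}2^{d_\ell}
\]
by at most $11/12$.

After $O(R)$ such additions the sum is less than one, and so every $d_\ell=0$. The index of the resulting lattice divides the earlier index and is divisible by none of its prime divisors. So the arrangements generate $\Lambda$. Repeating one of them if necessary ensures that $N\ge q$.
\end{proof}

\end{document}
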